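# Risk-Constrained CVaR Bandits at Extreme Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-armed bandit (MAB) problem with a Conditional Value at Risk (CVaR) constraint, the learner must control the worst $1-\alpha$ fraction of the losses. For general bounded arms, the minimax regret grows polynomially in $1/(1-\alpha)$, and it is linear once this tail is too rare to be observed. We show that the barrier disappears when the losses have a Gaussian component. Let each of $K$ arms be an arbitrary variable in $[-B,B]$ plus Gaussian noise of unknown variance. The minimax regret over $n$ rounds is then $\sqrt{Kn}\,n^{o(1)}$ at the level $1-\alpha=n^{-a}$, for every $a>0$. We also determine the regret exponent at more extreme levels. For unit noise variance, the regret turns from sublinear to linear at the sharp threshold
$$\log\frac1{1-\alpha}\sim\frac1{2B^2}\Big(\frac{\log(n/K)}{\log\log(n/K)}\Big)^2 .$$
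One likelihood-based algorithm attains these rates, and Thompson sampling attains them in Bayesian regret under every prior.

## 1 Introduction

The MAB problem models a learner who repeatedly selects one of $K$ arms and sees only the loss of the selected arm. In finance, medicine and engineering, an arm with a small average loss can be unacceptable because of its rare large losses. The risk-constrained problem therefore asks for the arm of least mean among those whose CVaR at level $\alpha$ is at most a threshold $\tau$.

The levels of interest are close to $1$, and this is where the available guarantees deteriorate. If $1-\alpha$ is much smaller than $1/n$, the learner will probably never see a loss from the tail that it must control. Gaussian arms escape this difficulty, since two parameters determine the whole tail. This paper shows that a nonparametric class escapes it too, and determines how far beyond the observed losses the learner can go.

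### 1.1 Related Work

Kagrecha et al. (2020) formulated the risk-constrained problem with three regrets and analysed RC-LCB for sub-Gaussian arms. Their bounds on the number of pulls are proportional to $(1-\alpha)^{-2}$. Baudry et al. (2021) proved that a Thompson sampling algorithm is asymptotically optimal for bounded CVaR bandits. Chang and Tan (2022) considered general risk measures, and Chang (2026) considered sub-Gaussian arms. In these three works the risk measure is fixed as $n$ grows. Wang et al. (2023) showed that the minimax regret for bounded arms is of order $\sqrt{Kn/(1-\alpha)}$. Carpentier and Valko (2014) and Troop et al. (2019) extrapolated tails in bandit problems through Pareto-type approximations.

Our starting point is Chang, Zhu and Tan (2020), who proposed Thompson sampling for risk-constrained Gaussian bandits and emphasised the limit $\alpha\to1^-$. They suggested that their advantage over confidence-bound methods might come from assuming Gaussian rather than sub-Gaussian arms, and raised the sub-Gaussian case as future work. We ask how much of the Gaussian assumption is needed when $\alpha\to1^-$ together with the horizon.

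Several tools come from statistics. Donoho and Liu (1991) related estimation rates to the Hellinger modulus of continuity. Cai and Low (2011) and Wu and Yang (2020) developed Hermite expansions and moment matching for Gaussian mixtures. Our confidence sets are analysed as in Wong and Shen (1995), with an entropy bound of the kind proved by Ghosal and van der Vaart (2001). Batenkov et al. (2019) studied the related problem of extrapolating entire functions from noisy values. To our knowledge, the rates and threshold below are new even for estimating the CVaR of one arm.

### 1.2 Contributions

- **Minimax regret at extreme levels:** We give upper and lower bounds that match up to a factor $n^{o(1)}$ (Theorems 1 and 4). For fixed $K$ and $\log\frac1{1-\alpha}=(\log n)^b$, the regret exponent is $1/2$ for $b\le1$, is $b/2$ for $1\le b\le2$, and is $1$ for $b\ge2$.
- **A sharp threshold:** For known noise variance, we find the exact constant at which the regret becomes linear, and the exact rate function below it (Theorems 2 and 4).
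- **Logarithmic regret uniformly in the level:** On a fixed instance, an arm with a heavier tail is pulled $O(\log n)$ times, with the optimal constant, however fast $\alpha\to1^-$ (Theorems 3 and 4).
- **The boundary with sub-Gaussian arms:** For classes defined by moment bounds, square-root regret at all polynomial levels is possible exactly when the non-Gaussian component has lighter tails than every Gaussian (Theorem 5).

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the bounds, Section 5 outlines the argument and extends it, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Problem formulation

Let $Z\sim\mathcal N(0,1)$ have density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. Write $\mu(P)$ for the mean of a law $P$, and $\|Y\|_j=(\mathbb E|Y|^j)^{1/j}$.

**Definition 1.** Let $\alpha\in[1/2,1)$ and $\delta=1-\alpha$. The *Value at Risk* $v(P)$ is the $\alpha$-quantile of $P$. The *CVaR* is
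$$c(P)=\min_{v\in\mathbb R}\big\{v+\delta^{-1}\mathbb E_P(X-v)^+\big\}.\tag{1}$$

The minimum is attained at $v(P)$ (Rockafellar and Uryasev, 2000). We measure the level by
$$z=\sqrt{2\log(1/\delta)}>1 .$$
The CVaR $c^*$ of $Z$ satisfies $\Phi^{-1}(\alpha)\le c^*\le z$. The difference $z-\Phi^{-1}(\alpha)$ is bounded and vanishes as $\alpha\to1^-$. By (1), the law $\mathcal N(\mu,\sigma^2)$ has CVaR $\mu+\sigma c^*$. Equation (4) of Chang, Zhu and Tan (2020) has an extra factor $\alpha/(1-\alpha)$ on $\mu$, and we do not use that formula.

**Definition 2.** Fix $B>0$ and $\sigma_{\max}\ge1$. The class $\mathcal M$ consists of the laws of $Y+\sigma Z$, where $\sigma\in[1,\sigma_{\max}]$ and the *signal* $Y\in[-B,B]$ is independent of $Z$ and otherwise arbitrary.

The lower bound on $\sigma$ fixes the unit of loss. Since $B$ is arbitrary, the noise may carry any fixed positive share of the variance. A law $P\in\mathcal M$ determines $\sigma$ and the law of $Y$, and
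$$|v(P)-\sigma\Phi^{-1}(\alpha)|\le B,\qquad |c(P)-\sigma c^*|\le B.\tag{2}$$

An *instance* is a pair $(\nu,\tau)\in\mathcal M^K\times\mathbb R$, so each arm has its own signal law and noise level. Write $\mu_i=\mu(\nu_i)$, $c_i=c(\nu_i)$ and $\mathcal K_\tau=\{i:c_i\le\tau\}$. The instance is *feasible* if $\mathcal K_\tau\ne\emptyset$, and an optimal arm then minimises $\mu_i$ over $\mathcal K_\tau$. Otherwise, an optimal arm minimises $c_i$. We label the arms so that arm $1$ is optimal.

**Definition 3** (Kagrecha et al., 2020)**.** Let $T_{i,n}$ count the pulls of arm $i$ in $n$ rounds. A feasible instance has *suboptimality regret* and *infeasibility regret*
$$\mathcal R_n^{\rm sub}=\sum_{i\in\mathcal K_\tau}(\mu_i-\mu_1)\,\mathbb E[T_{i,n}],\qquad \mathcal R_n^{\rm inf}=\sum_{i\notin\mathcal K_\tau}(c_i-\tau)\,\mathbb E[T_{i,n}].$$
An infeasible instance has *risk regret* $\mathcal R_n^{\rm risk}=\sum_i(c_i-c_1)\,\mathbb E[T_{i,n}]$. A regret that does not apply is set to zero.

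A policy knows $n,\alpha,\tau,B$ and $\sigma_{\max}$. We write $\mathcal R_n^*$ for the infimum over policies of the supremum over instances of either $\mathcal R_n^{\rm inf}$ or $\mathcal R_n^{\rm risk}$. Every statement about $\mathcal R_n^*$ holds for both.

## 3 The Tail-LCB Algorithm

Let $\ell_{i,s}(Q)$ be the log-likelihood under $Q$ of the first $s$ losses of arm $i$. Set $\mathcal C_{i,0}=\mathcal M$ and
$$\mathcal C_{i,s}=\Big\{Q\in\mathcal M:\ \ell_{i,s}(Q)\ge\max_{Q'\in\mathcal M}\ell_{i,s}(Q')-\log n-\log^3(2s)\Big\}.$$
The class $\mathcal M$ is weakly compact, and the likelihood, mean and CVaR are continuous on it. All extrema in the algorithm are therefore attained.

> **Algorithm 1: Tail-LCB**
>
> For $t=1,\dots,n$:
> 1. For each arm $i$, set $\mathcal C_i=\mathcal C_{i,T_{i,t-1}}$ and $\mathcal F_i=\{Q\in\mathcal C_i:c(Q)\le\tau\}$.
> 2. If some $\mathcal F_i$ is nonempty, play an arm minimising $\min_{Q\in\mathcal F_i}\mu(Q)$.
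> 3. Otherwise, play an arm minimising $\min_{Q\in\mathcal C_i}c(Q)$.

This applies the selection rule of RC-LCB to likelihood regions, in the manner of Burnetas and Katehakis (1996). The regions do not depend on $\alpha$, and the empirical CVaR is never computed.

We also analyse *Thompson sampling* with a prior on $\mathcal M^K$. In each round it draws $\tilde\nu$ from the posterior and plays an optimal arm of $(\tilde\nu,\tau)$.

## 4 Regret Bounds of Tail-LCB and Lower Bounds

Throughout, $2\le K\le\sqrt n$, and both $K$ and $\alpha$ may depend on $n$. Constants $C$ depend only on $(B,\sigma_{\max})$ and may change between occurrences. We assume that $n$ exceeds such a constant. Define $N$ and the real number $k$ by
$$N=n/K,\qquad k^k=N,\qquad\text{so that}\quad k\sim\frac{\log N}{\log\log N}\quad\text{and}\quad C^k=N^{o(1)}.$$

**Theorem 1.** *If $Bz\le2k$, then on every instance Tail-LCB satisfies*
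$$\mathcal R_n^{\rm inf}+\mathcal R_n^{\rm risk}\le C^k\sqrt{Kn}\,\Big(1+\frac z{\sqrt k}\Big)^k.\tag{3}$$
*At every level it also satisfies $\mathcal R_n^{\rm sub}\le C\sqrt{Kn\log^3n}$. For every prior, Thompson sampling satisfies (3) on average over that prior.*

**Remark 1.** If $1-\alpha=N^{-a}$, then $z^2/k=2a\log k$, and the bound (3) is $\sqrt{Kn}\,N^{o(1)}$. Table 1 compares this with earlier bounds.

| Arms | Source | Worst-case bound | Exponents $a$ with sublinear bound |
|---|---|---|---|
| Sub-Gaussian | Kagrecha et al. (2020) | $\sqrt{Kn}\,N^{a}$ | $a<1/2$ |
| Bounded | Wang et al. (2023), tight | $\sqrt{Kn}\,N^{a/2}$ | $a<1$ |
| Bounded plus Gaussian | Theorem 1, tight | $\sqrt{Kn}$ | all |

*Table 1. Regret at the level $1-\alpha=N^{-a}$, up to factors $N^{o(1)}$. The first row is derived from their gap-dependent bound.*

For $0<x<1$, define
$$\Psi(x)=\log\frac{1+\sqrt{1-x^2}}x-\sqrt{1-x^2}.$$
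This function decreases from $+\infty$ to $0$.

**Theorem 2.** *Let $\sigma_{\max}=1$ and $Bz/k\to x\in(0,1)$. Uniformly over instances, Tail-LCB satisfies*
$$\mathcal R_n^{\rm inf}+\mathcal R_n^{\rm risk}\le n\,e^{-(\Psi(x)+o(1))k}.$$
*For every prior, Thompson sampling satisfies the same bound on average over that prior.*

We turn to instance-dependent bounds. The set of laws that are at least as good as arm $1$ is
$$\mathcal A=\begin{cases}\{Q\in\mathcal M:c(Q)\le\tau,\ \mu(Q)\le\mu_1\}&\text{in a feasible instance,}\\ \{Q\in\mathcal M:c(Q)\le c_1\}&\text{in an infeasible instance.}\end{cases}$$
Let $\mathcal D_i=\min_{Q\in\mathcal A}\mathrm{KL}(\nu_i,Q)$. Define the *tail parameter* $\theta(P)$ to be $\sigma$ if $\sigma_{\max}>1$, and $\operatorname{ess\,sup}Y$ if $\sigma_{\max}=1$. Put
$$\theta^*=\min_j\theta(\nu_j),\qquad \mathcal D_i^\infty=\min\{\mathrm{KL}(\nu_i,Q):Q\in\mathcal M,\ \theta(Q)\le\theta^*\}.$$

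**Theorem 3.** *Tail-LCB has the following properties.*

1. *For each $D>0$, we have $\mathbb E[T_{i,n}]\le(1+o(1))\log n/\mathcal D_i$, uniformly over all instances, levels and arms with $\mathcal D_i\ge D$.*
2. *Fix $(\nu,\tau)$ and let $\alpha_n\to1^-$ at any speed. If $\theta(\nu_i)>\theta^*$, then $\mathcal D_i^\infty>0$ and*
$$\limsup_{n\to\infty}\frac{\mathbb E[T_{i,n}]}{\log n}\le\frac1{\mathcal D_i^\infty}.$$

**Theorem 4 (Lower Bounds).** *The following hold for every $\sigma_{\max}\ge1$.*

1. *If $Bz\le2k$, then $\mathcal R_n^*\ge C^{-k}\sqrt{Kn}\,(1+z/\sqrt k)^k$.*
2. *If $Bz/k\to x\in(0,1)$, then $\mathcal R_n^*\ge n\,e^{-(\Psi(x)+o(1))k}$.*
3. *If $\liminf Bz/k>1$, then $\liminf\mathcal R_n^*/n>0$.*
4. *In the setting of Theorem 3, Part 2, assume $\theta^*>\min_{\mathcal M}\theta$. Suppose that on every fixed instance, a policy pulls each arm of non-minimal tail parameter at most $n^{o(1)}$ times in expectation. Then $\liminf\mathbb E[T_{i,n}]/\log n\ge1/\mathcal D_i^\infty$.*

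**Remark 2.** Theorems 1 and 4, with the trivial bound $\mathcal R_n^*\le Cnz$, determine the regret exponent. If $\log\frac1{1-\alpha}=(\log N)^b$, then
$$\mathcal R_n^*=K\,N^{\min\{1,\ \max\{1,b\}/2\}+o(1)}.$$
At $1-\alpha=N^{-a}$ they also identify the next term, which does not depend on $a>0$:
$$\mathcal R_n^*=\sqrt{Kn}\,\exp\Big\{\Big(\frac12+o(1)\Big)\frac{\log N\,\log\log\log N}{\log\log N}\Big\}.$$

**Remark 3.** For known noise variance, Theorems 2 and 4 give $\log(n/\mathcal R_n^*)\sim k\Psi(x)$ when $Bz/k\to x\in(0,1)$, and linear regret when $x>1$. The equation $Bz=k$ is the threshold in the abstract. For unknown variance, (3) is $o(n)$ when $z\le k/C$, so the threshold is located up to a constant factor.

**Remark 4.** Parts 1–3 of Theorem 4 are proved by averaging over a prior. The rates for Thompson sampling are therefore optimal in the worst case over priors.

## 5 Proof Outline of Theorems 1 and 2 and Extensions

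Let $H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$ be the Hellinger distance, and define
$$\omega(\epsilon)=\sup\{|c(P)-c(Q)|:P,Q\in\mathcal M,\ H(P,Q)\le\epsilon\}.$$
Standard bandit arguments reduce the upper bounds to a sum of values of $\omega$. The main task is to find how $\omega$ depends on the level.

For unit noise, $c(P)=z+z^{-1}\log\mathbb Ee^{zY}+o(1)$ as $z\to\infty$. The signal thus affects the far tail through one exponential moment. The signal is not observed, but $N$ losses determine roughly its first $k$ moments. The question becomes how well $e^{zy}$ can be approximated on $[-B,B]$, *in relative error*, by a polynomial of degree $k$.

A Hermite expansion gives the answer up to a factor $C^k$, which suffices for Theorem 1. An unknown variance does no further harm, because closeness of the $k$th moments forces two noise variances to be within $O(1/k)$.

For Theorem 2, the Schwarz lemma bounds the relative error by $e^{-k\Psi(Bz/k)}$. This is also the classical Kapteyn bound for the Bessel function $J_k(Bz)$. Bessel's integral then provides a pair of signal laws that attains it.

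**Extensions to Unbounded Signals.** Let $(\beta_j)_{j\ge1}$ be positive and nonincreasing. In Definition 2, replace $|Y|\le B$ by the condition that $\|Y\|_j\le\beta_j\sqrt j$ for all $j\ge1$. A constant sequence gives sub-Gaussian signals.

**Theorem 5.** *For this class, let $1-\alpha=N^{-a}$.*

1. *If $\beta_j\to0$, then $\mathcal R_n^*\le\sqrt{Kn}\,N^{o(1)}$ for every $a>0$, and Tail-LCB attains this bound.*
2. *If $\beta_j\not\to0$, then $\liminf\mathcal R_n^*/n>0$ for all sufficiently large $a$.*

## 6 Conclusion

This paper shows that a Gaussian component in the losses is enough to control CVaR far beyond the range of the data. The rest of the loss may be arbitrary, provided that its tails are lighter than Gaussian, and sub-Gaussian tails do not suffice.

The results describe growth rates. We have not optimised the constants or tested the algorithm numerically. Two questions remain open: the exact threshold constant for unknown noise variance, and whether a Thompson sampling algorithm attains the worst-case bounds on every instance rather than on average.

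# Supplementary Material

## A Proof of Theorem 1

*Proof of Theorem 1.* Let $N^{-1/2}\le\epsilon\le1/2$, and let $m$ be the largest even integer with $m^{-m/2}\ge\epsilon$. Then $2\le m\le k$ and $m^{-m/2}\le e(m+2)\epsilon$.

Apply Lemma 3 below with $\rho=m^{-1/2}$. Since $z\le2k/B$ and $(1+z/\sqrt m)^m$ increases with $m$, we obtain
$$\omega(\epsilon)\le\epsilon\,C^k(1+z/\sqrt k)^k.$$
This also holds for $\epsilon>1/2$, because $\omega\le Cz$ by (2).

The radii in Lemma 2 satisfy $\epsilon_s\ge N^{-1/2}$ for $s<N$, and $K\sum_{s<N}\epsilon_s\le C\sqrt{Kn\log^3n}$. Since $\log n\le2k\log k$, the logarithm is absorbed in $C^k$. Lemma 2 now gives every claim. ∎

Lemmas 1–3 are proved for any weakly compact class whose signals satisfy
$$\|Y\|_j\le B\sqrt j\quad\text{for all }j\ge1.\tag{4}$$
Under (4), the laws are uniformly sub-Gaussian and their densities are at most $Ce^{-u^2/C}$. By joint convexity, $\mathrm{KL}(P,Q)\le C$ for any two of them.

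For $0<\lambda\le1/2$, let $D_\lambda(P,Q)=-\lambda^{-1}\log\int p^{1-\lambda}q^\lambda$. Then $D_\lambda\le\mathrm{KL}$ and $D_{1/2}\ge H^2$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_Qf-\mathbb E_Pf|\le H(P,Q)\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big).\tag{5}$$

**Lemma 1.** *For each arm $i$:*

*(a) $\mathbb P(\nu_i\notin\mathcal C_{i,s}\text{ for some }s)\le C/n$.*

*(b) If $D_\lambda(\nu_i,\cdot)\ge D$ on a closed set $\mathcal S\subseteq\mathcal M$, then for $s\ge1$,*
$$\mathbb P(\mathcal C_{i,s}\cap\mathcal S\ne\emptyset)\le\exp\{\lambda(\log n-sD)+C_\lambda\log^3(2s)\}.$$

*Proof.* For $\epsilon\le1/2$, we first construct at most $\exp(C\log^2(1/\epsilon))$ functions $f\ge0$ with $\int f\le1+\epsilon$, such that each density $q$ in the class lies below one of them. It suffices to treat small $\epsilon$.

Let $R$ be a large multiple of $\sqrt{\log(1/\epsilon)}$. The Fourier transform of $q$ is bounded in modulus by $e^{-\xi^2/2}$. By Poisson summation with period $2R$, the density $q$ is within $\epsilon^2$ on $[-R,R]$ of a trigonometric polynomial with $O(R^2)$ bounded coefficients. Rounding the coefficients gives a $2\epsilon^2$-net of the stated size. To each net element that is used, add $2\epsilon^2$, and extend it by $Ce^{-u^2/C}$ outside $[-R,R]$. These are the required functions.

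Let $p$ be the density of $\nu_i$. With $\epsilon=1/(2s)$,
$$\mathbb E\exp\{\max_Q\ell_{i,s}(Q)-\ell_{i,s}(\nu_i)\}\le\sum_f\Big(\int f\Big)^s\le e^{C\log^2(2s)}.$$
Markov's inequality and summation over $s$ prove (a).

For (b), take $\epsilon=(2s)^{-1/\lambda}$ and keep only the functions $f$ lying above the density $q$ of some member of $\mathcal S$. We have $f^\lambda\le q^\lambda+(f-q)^\lambda$, so Hölder's inequality gives
$$\int p^{1-\lambda}f^\lambda\le e^{-\lambda D}+\frac1{2s}.$$
If $\mathcal S$ is nonempty then $D\le C$, and the $s$th power of the right side is at most $Ce^{-\lambda sD}$. If $\mathcal C_{i,s}$ meets $\mathcal S$, then for some retained $f$ the product of $f/p$ over the observations is at least $n^{-1}e^{-\log^3(2s)}$. Apply Markov's inequality to the $\lambda$th power of this product, and sum over $f$. ∎

**Lemma 2.** *Let $\epsilon_s=\sqrt{C_0\log^3n/(s+1)}$, with $C_0$ a large constant. Tail-LCB satisfies*
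$$\mathcal R_n^{\rm inf}+\mathcal R_n^{\rm risk}\le CK\sum_{0\le s<N}\omega(\epsilon_s),\qquad \mathcal R_n^{\rm sub}\le CK\sum_{0\le s<N}\epsilon_s.$$
*Thompson sampling satisfies the first bound on average over its prior.*

*Proof.* Apply Lemma 1(b) with $\lambda=1/2$ and take a union bound. With probability at least $1-1/n$,
$$H(\nu_i,Q)\le\epsilon_s\quad\text{for all }i,\ s\le n\text{ and }Q\in\mathcal C_{i,s}.\tag{6}$$
By Lemma 1(a), with probability at least $1-C/n$ we have $\nu_1\in\mathcal C_{1,s}$ for all $s$. On this event, the selection rule ensures that *the region of the played arm meets $\mathcal A$*.

On both events, an arm played after $s$ earlier pulls therefore has infeasibility or risk gap at most $\omega(\epsilon_s)$. Each value of $s$ occurs at most $K$ times, and $\omega(\epsilon_s)$ is nonincreasing in $s$. The $n$ gaps thus sum to at most $K\sum_{s<N}\omega(\epsilon_s)$. Every gap is at most $\omega(\epsilon_0)$, so the failure events contribute at most $C\omega(\epsilon_0)$. The same argument bounds $\mathcal R_n^{\rm sub}$, since (5) gives $|\mu(P)-\mu(Q)|\le CH(P,Q)$.

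For Thompson sampling we follow Russo and Van Roy (2014). Put $\chi(P)=\max\{c(P),\tau\}$. Playing arm $i$ contributes $\chi(\nu_i)-\min_j\chi(\nu_j)$ to the sum of the two regrets. The played arm $A$ minimises $\chi(\tilde\nu_j)$, and $\tilde\nu$ has the same law as $\nu$ given the history. The expected contribution of a round is therefore
$$\mathbb E[\chi(\nu_A)-\chi(\tilde\nu_A)]\le\mathbb E|c(\nu_A)-c(\tilde\nu_A)|.$$
By the same equality in law and Lemma 1(a), in each round all the $\tilde\nu_j$ lie in their current regions with probability at least $1-CK/n$. Now use (6) and sum as before. ∎

**Lemma 3 (Tail extrapolation).** *Let $m\ge2$ be even and $0<\rho\le1$. Suppose that the signals of $P$ and $Q$ satisfy (4), and also $\|Y\|_j\le B\rho\sqrt j$ for $j\ge m$. If $H(P,Q)\le\rho^m$, then*
$$|c(P)-c(Q)|\le e^{Cz}\big[C\rho(1+z/\sqrt m)\big]^m.$$

*Proof.* Divide both laws by the smaller noise level, which we take to be that of $P$. Then $P$ is the law of $Y+Z$ and $Q$ is the law of $W+Z$. Here $W=Y'+\kappa Z'$, where $Y'$ is the signal of $Q$, $Z'$ is an independent standard Gaussian, and $0\le\kappa\le\sigma_{\max}$.

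The Hermite polynomials $\mathrm{He}_j(u)=\mathbb E(u+\mathrm iZ)^j$ satisfy $\mathbb E\,\mathrm{He}_j(y+Z)=y^j$ and $|\mathrm{He}_j(u)|\le(|u|+\sqrt j)^j$. Hence, by (5), the moment differences $d_j=\mathbb EW^j-\mathbb EY^j$ satisfy
$$|d_j|\le H(P,Q)\,(C\sqrt j)^j.\tag{7}$$
In particular, $\mathbb EW^m\le(C\rho\sqrt m)^m$. All terms in the binomial expansion of $\mathbb EW^m$ are nonnegative, so also
$$\mathbb EW^m\ge\kappa^m(m-1)!!\ge(\kappa\sqrt m/2)^m.$$
Thus $\kappa\le C\rho$, and $\|W\|_j\le C\rho\sqrt j$ for $j\ge m$. Using (7) for $j\le m$ and the moment bounds for $j>m$, we get
$$|d_j|\le(C\sqrt j)^j\rho^{\max\{j,m\}}\quad\text{for all }j\ge1.\tag{8}$$

By (1), $|c(P)-c(Q)|$ is at most $\delta^{-1}|\mathbb E_Q(X-v)^+-\mathbb E_P(X-v)^+|$ for one of the two points $v\in\{v(P),v(Q)\}$. Sub-Gaussianity gives $-C\le v\le Cz$. Each of $Y$ and $Y'$ is at least $-2B$ with probability at least $1/2$, so $\delta\ge\frac12\bar\Phi(|v|+2B)$. It follows that $\varphi(v)/\delta\le e^{Cz}$. We also have $\bar\Phi(v)\le C\varphi(v)$.

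Integrating the generating function of the Hermite polynomials twice gives
$$\mathbb E(y+Z-v)^+=\mathbb E(Z-v)^++y\bar\Phi(v)+\varphi(v)\sum_{j\ge2}\mathrm{He}_{j-2}(v)\frac{y^j}{j!}.$$
Set $r=\rho(1+z/\sqrt m)$. By (8) and $j!\ge(j/e)^j$, there is a constant $C_1\ge1$ with
$$\frac{|d_j|(|v|+\sqrt j)^j}{j!}\le C_1^j\rho^{\max\{j,m\}}\Big(1+\frac z{\sqrt j}\Big)^j\le(C_1r)^{\max\{j,m\}}.$$
For $j>m$, the same bound holds with $\mathbb E|W|^j+\mathbb E|Y|^j$ in place of $|d_j|$. If $C_1r\le1/2$, we may therefore take expectations term by term, and obtain
$$|c(P)-c(Q)|\le e^{Cz}(m+1)(C_1r)^m.$$
If $C_1r>1/2$, the lemma follows from the trivial bound $|c(P)-c(Q)|\le Cz$. ∎

## B Proof of Theorem 2

*Proof of Theorem 2.* Call a quantity *negligible* if it is $o(e^{-Ak})$ for every fixed $A$. Every fixed negative power of $N$ is negligible. Choose a small $\eta>0$ with $x'=x(1+2\eta)/(1-2\eta)<1$, and put
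$$m=\lfloor(1-2\eta)k\rfloor,\qquad\gamma=e^{-m\Psi(x')}.$$
Let $P,Q\in\mathcal M$ have signals $Y,Y'$ and satisfy $H(P,Q)\le N^{-1/2+\eta/4}$.

Fix $0<u\le(1+\eta)z$. For large $n$ we have $Bu\le x'm$. By Lemma 4 below, a polynomial of degree less than $m$ approximates $e^{uy}$ on $[-B,B]$ with relative error at most $\gamma$. The Taylor polynomial of $e^{-y^2/2}$ of degree $\lfloor\eta k\rfloor$ has negligible relative error there. Their product $\Pi$ has degree at most $(1-\eta)k$, and
$$|\Pi(y)-e^{uy-y^2/2}|\le2\gamma\,e^{uy-y^2/2}\quad\text{for }|y|\le B.$$

Since $|\Pi|\le C^k$ on $[-B,B]$, its Chebyshev expansion shows that its monomial coefficients have absolute sum at most $C^k$. By (7),
$$|\mathbb E\Pi(Y')-\mathbb E\Pi(Y)|\le C^kH(P,Q)\,k^{(1-\eta)k/2}\le C^kN^{-\eta/4},$$
which is negligible. Moreover, $p(u)/\varphi(u)=\mathbb Ee^{uY-Y^2/2}\ge C^{-k}$, and the same identity holds for $q$ and $Y'$. Hence $q(u)-p(u)\le2\gamma(p(u)+q(u))+\gamma p(u)$, which gives $q(u)\le(1+6\gamma)p(u)$ for large $n$.

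For large $n$ we also have $v(P)>0$. Evaluating (1) for $Q$ at $v(P)$ yields
$$c(Q)-c(P)\le6\gamma\big(c(P)-v(P)\big)+\delta^{-1}\int_{(1+\eta)z}^\infty u\,q(u)\,du.$$
The first term is at most $C\gamma$ by (2). The second is at most $Ce^{-\eta z^2+Cz}$, which is negligible. Therefore $\omega(N^{-1/2+\eta/4})\le C\gamma$.

In Lemma 2, this bound applies to every $s\ge N^{1-\eta/3}$. Each earlier term is at most $2B$. The regret is thus at most $Cn(\gamma+N^{-\eta/3})$, and letting $\eta\downarrow0$ completes the proof. ∎

**Lemma 4 (Relative approximation).** *Let $m$ be an integer and $0<h<m$. There is a polynomial $\Pi$ of degree less than $m$ with*
$$\max_{|y|\le1}|1-e^{-hy}\Pi(y)|\le e^{-m\Psi(h/m)}.$$

*Proof.* Let $\xi$ be a signed measure on $[-1,1]$ of total variation at most $1$ that annihilates $y^je^{-hy}$ for $0\le j<m$. By the Hahn–Banach theorem, it suffices to show that $|\int d\xi|\le e^{-m\Psi(h/m)}$.

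The entire function $G(w)=\int e^{wy}\,d\xi(y)$ satisfies $|G(w)|\le e^{|\operatorname{Re}w|}$ and vanishes to order at least $m$ at $-h$. Put $R=\sqrt{m^2-h^2}$. For $\zeta$ in the unit disc, define
$$w=\frac{2R\zeta}{1-\zeta^2},\qquad S=R\,\frac{1+\zeta^2}{1-\zeta^2}.$$
Then $\operatorname{Re}S>0$ and $S^2=w^2+R^2$. Consequently,
$$2(\operatorname{Re}S)^2=|w^2+R^2|+\operatorname{Re}(w^2)+R^2\ge|w|^2+\operatorname{Re}(w^2)=2(\operatorname{Re}w)^2.$$
So $f(\zeta)=e^{-S}G(w)$ is analytic and bounded by $1$ on the disc. It vanishes to order at least $m$ at $\zeta_0=-h/(R+m)$, where $w=-h$. The Schwarz lemma gives $|f(0)|\le|\zeta_0|^m$, that is,
$$\Big|\int d\xi\Big|\le e^R\Big(\frac h{R+m}\Big)^m=e^{-m\Psi(h/m)}.\qquad∎$$

## C Proof of Theorem 3

*Part 1.* Any two densities in $\mathcal M$ satisfy $|\log(q(u)/p(u))|\le C(1+u^2)$. Hence $\mathrm{KL}(\nu_i,\cdot)$ is continuous on $\mathcal M$. For all sufficiently small $\lambda$, Taylor's formula also gives $\mathbb E_P(q/p)^\lambda\le1-\lambda\mathrm{KL}(P,Q)+C\lambda^2$. Thus $D_\lambda\ge\mathrm{KL}-C\lambda$ on the whole class.

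As in Lemma 2, outside an event of probability $C/n$, arm $i$ is played only when its region meets $\mathcal A$. Apply Lemma 1(b) with $\mathcal S=\mathcal A$, and note that $C_\lambda\log^3(2s)\le\lambda^2s$ for all $s$ beyond some $s_\lambda$. We obtain
$$\mathbb E[T_{i,n}]\le C+s_\lambda+\sum_{s\ge1}\min\big\{1,e^{\lambda(\log n-s(\mathcal D_i-C\lambda))}\big\}\le\frac{\log n}{\mathcal D_i-C\lambda}+C_{\lambda,D}$$
whenever $C\lambda\le D/2$. No constant depends on $\alpha$, $\tau$ or $\nu$. Let $n\to\infty$ and then $\lambda\downarrow0$.

*Part 2.* The set $\{\theta\le\theta^*\}$ is compact and excludes $\nu_i$, so $\mathcal D_i^\infty>0$. By (2), the instance is infeasible for large $n$. Let $Q_n$ attain $\mathcal D_i$ at level $\alpha_n$. By Part 1 and continuity of the divergence, it suffices to show that every limit point $Q$ of $(Q_n)$ satisfies $\theta(Q)\le\theta^*$.

If $\sigma_{\max}>1$, then (2) gives $\theta(Q_n)\le\theta^*+2B/c^*$, and $c^*\to\infty$.

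If $\sigma_{\max}=1$, take any $y<\theta(Q)$. Along the convergent subsequence, the signal of $Q_n$ eventually exceeds $y$ with probability at least some fixed $\epsilon>0$. Hence
$$c(Q_n)\ge v(Q_n)\ge y+\bar\Phi^{-1}(\delta/\epsilon)=y+z-o(1).$$
Since $c(Q_n)\le\min_jc_j\le\theta^*+z$, we conclude that $y\le\theta^*$. ∎

## D Proof of Theorem 4

*Proof of Theorem 4.* We begin with a standard reduction. If $P,Q\in\mathcal M$ satisfy $c(Q)>c(P)$ and $\mathrm{KL}(Q,P)\le1/(8N)$, then
$$\mathcal R_n^*\ge\frac n4\big(c(Q)-c(P)\big).\tag{9}$$
To see this, let $\mathbb E_0$ refer to the instance in which every arm has law $Q$. Let $\mathbb E_j$ refer to the instance obtained by changing arm $j$ to $P$. The chain rule and Pinsker's inequality give
$$\mathbb E_jT_{j,n}\le\mathbb E_0T_{j,n}+n\sqrt{\mathbb E_0[T_{j,n}]\,\mathrm{KL}(Q,P)/2}.$$
The average of the right side over $j$ is at most $n/K+n/4\le3n/4$. Taking $\tau=c(P)$ proves (9) for the infeasibility regret, and taking $\tau<c(P)$ proves it for the risk regret. All pairs used below have unit noise.

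*Part 1.* Let $C_1$ be a large constant. If $z\le C_1\sqrt k$, apply (9) to $P=\mathcal N(0,1)$ and $Q=\mathcal N(1/(2\sqrt N),1)$. This gives $\mathcal R_n^*\ge\sqrt{Kn}/8$, which suffices.

Otherwise, let $m$ be the least even integer above $k+C_2k/\log k$. For a large constant $C_2$, the divergence bound $(C/m)^m$ in Lemma 6 is at most $1/(8N)$. Apply that lemma with $B_0=B/4$, so that $h=B_0z\le m/2$. If $C_1$ is large enough, then
$$c(Q)-c(P)\ge\Big(\frac z{Cm}\Big)^m-\Big(\frac C{\sqrt m}\Big)^m\ge C^{-k}\Big(\frac zk\Big)^k.$$
The last step uses $(m-k)\log k\le Ck$. Since $n(z/k)^k=\sqrt{Kn}\,(z/\sqrt k)^k$, the claim follows from (9).

*Part 2.* Use the same $m$ with $B_0=B$, so that $h/m\to x$. The Carlini–Debye formula (Watson, 1944, Chapter VIII) states that, uniformly for $r$ in compact subsets of $(0,1)$,
$$J_m(mr)\sim\frac{e^{-m\Psi(r)}}{\sqrt{2\pi m}\,(1-r^2)^{1/4}}.$$
Lemma 6 therefore gives $c(Q)-c(P)\ge e^{-(\Psi(x)+o(1))k}$, and (9) applies.

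*Part 3.* Let $U_m$ be distributed according to the $m$-point Gauss quadrature of the standard exponential law. We use the following classical facts, where $L_j$ is the $j$th Laguerre polynomial (Szegő, 1975).

- The moments of $U_m$ of order less than $2m$ equal those of the exponential law.
- The nodes lie in $(0,4m)$, and the largest node $\xi_m$ satisfies $\xi_m\sim4m$.
- A node $\xi$ has weight $1/\sum_{j<m}L_j(\xi)^2$. This is at least $e^{-\xi}/m$, because $|L_j(\xi)|\le e^{\xi/2}$.
- The quadrature underestimates the integral of a function whose $2m$th derivative is positive.

The last fact gives $\mathbb Ee^{(1-1/m)U_m}\le m$, and hence $\mathbb Ee^{U_m}\le e^4m$.

Choose $\eta>0$ with $Bz\ge(1+3\eta)k$ for large $n$. Put $l=\lceil(1+\eta)k/2\rceil$ and $m=\lfloor(1+2\eta)k/2\rfloor$. Let $P$ and $Q$ have the signals
$$Y=-B+\frac{BU_l}{2m},\qquad Y'=-B+\frac{BU_m}{2m}.$$
Both lie in $[-B,B]$, and their moments of order less than $2l$ agree.

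To bound the divergence, translate both signals by their common mean. Jensen's inequality then gives $p\ge e^{-B^2/2}\varphi$. By orthogonality of the Hermite polynomials, for large $n$,
$$\mathrm{KL}(Q,P)\le\int\frac{(q-p)^2}p\le4e^{B^2/2}\sum_{j\ge2l}\frac{(2B)^{2j}}{j!}\le N^{-1-\eta+o(1)}\le\frac1{8N}.$$

Let $r=Bz/(2m)\ge(1+3\eta)/(1+2\eta)$. The quadrature facts give
$$\mathbb Ee^{rU_l}\le e^4l\,e^{4l(r-1)},\qquad \mathbb Ee^{rU_m}\ge e^{(r-1)\xi_m}/m.$$
By Lemma 5,
$$c(Q)-c(P)\ge\Big(1-\frac1r\Big)\frac{B(\xi_m-4l)}{2m}-o(1).$$
The right side has a positive lower limit, so (9) gives linear regret.

*Part 4.* Replace $\nu_i$ by a law $Q$ with $\theta(Q)<\theta^*$, and write $\mathbb E'$ for the new instance. The assumption on the policy gives $\mathbb ET_{i,n}\le n^{o(1)}$ and $n-\mathbb E'T_{i,n}\le n^{o(1)}$. Let $\mathrm{kl}$ be the Bernoulli divergence. The change-of-measure inequality of Garivier et al. (2019) gives
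$$\mathbb E[T_{i,n}]\,\mathrm{KL}(\nu_i,Q)\ge\mathrm{kl}\big(\mathbb ET_{i,n}/n,\ \mathbb E'T_{i,n}/n\big)\ge(1-o(1))\log n.$$
Every $Q$ with $\theta(Q)=\theta^*$ is a limit of such laws, obtained by decreasing $\sigma$ or by truncating the signal just below $\theta^*$. Continuity of the divergence completes the proof. ∎

**Lemma 5.** *Let $P\in\mathcal M$ have unit noise, let $v=v(P)$, and let $z$ exceed a large constant. Then*
$$\frac1\delta\int_v^{v+1}(u-v)\,p(u)\,du\ge\frac1{Cz},\qquad\Big|c(P)-z-\frac{\log\mathbb Ee^{zY}}z\Big|\le\frac{C\log z}z.$$

*Proof.* We have $|v-z|\le C$ by (2), and $-p'(u)/p(u)\in[u-B,u+B]$. Hence $p(v+r)\le p(v)e^{-zr/2}$ for $r\ge0$, and $p(v+r)\ge p(v)e^{-2zr}$ for $0\le r\le1$. Integration shows that $\delta$ is within a constant factor of $p(v)/z$. It also gives the first claim and the bound $0\le c(P)-v\le C/z$.

Finally,
$$p(v)=\frac\delta{\sqrt{2\pi}}\,e^{-z(v-z)}\,\mathbb E\big[e^{zY}e^{-(v-z-Y)^2/2}\big].$$
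Taking logarithms gives $z(v-z)=\log\mathbb Ee^{zY}+O(\log z)$, which proves the second claim. ∎

**Lemma 6 (A Bessel pair).** *Let $m$ be even, $0<B_0\le B$ and $h=B_0z<m$, with $z$ exceeding a large constant. There are $P,Q\in\mathcal M$ with*
$$\mathrm{KL}(Q,P)\le\Big(\frac Cm\Big)^m,\qquad c(Q)-c(P)\ge\frac{e^{-Cm/z}}{Cz}J_m(h)-\Big(\frac C{\sqrt m}\Big)^m.$$
*If $h\le m/2$, then $J_m(h)\ge(h/(2em))^m$.*

*Proof.* Both signals have the form $y=B_0\cos\vartheta$ with $\vartheta\in[0,\pi]$. For $P$, give $\vartheta$ a density proportional to $e^{-zy+y^2/2}$. For $Q$, multiply this density by $1+\cos(m\vartheta-h\sin\vartheta)$ and renormalise. Then
$$q=p\,\frac{1+g}{1+\bar g},\qquad g=\frac GF,\qquad\bar g=\mathbb E_Pg,$$
where
$$F(u)=\frac1\pi\int_0^\pi e^{(B_0u-h)\cos\vartheta}\,d\vartheta,\qquad G(u)=\frac1\pi\int_0^\pi e^{(B_0u-h)\cos\vartheta}\cos(m\vartheta-h\sin\vartheta)\,d\vartheta.$$
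Note that $F\ge1$ and $|G|\le F$.

Substituting $w=e^{\mathrm i\vartheta}$ shows that $G(u)$ is the constant Laurent coefficient of $w^m\exp\{(B_0u/2-h)w+B_0u/(2w)\}$. Thus
$$G(u)=\sum_{j\ge0}\frac{(B_0u/2-h)^j(B_0u/2)^{m+j}}{j!\,(m+j)!}=\frac{(B_0u/2)^m}{m!}\,\Lambda\big(h^2-(B_0u-h)^2\big),\tag{10}$$
where
$$\Lambda(r)=\sum_{j\ge0}\frac{m!\,(-r/4)^j}{j!\,(m+j)!}=\prod_{l\ge1}\Big(1-\frac r{\zeta_l^2}\Big).$$
This is the product formula for $J_m(h)=(h/2)^m\Lambda(h^2)/m!$. The $\zeta_l$ are the positive zeros of $J_m$, and all of them exceed $m$ (Watson, 1944, Chapter XV). Hence $\Lambda$ is positive and decreasing on $(-\infty,m^2]$. Since $m$ is even, (10) gives
$$G(u)\ge(u/z)^mJ_m(h)\ge0\quad\text{for all real }u.\tag{11}$$
In particular, $0\le g\le1$.

*The divergence.* The series in (10) and the inequality $(m+j)!\ge m!\,j!$ give
$$g(u)\le G(u)\le\frac{(B|u|/2)^m}{m!}\,e^{B|u|+m}.$$
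By Cauchy–Schwarz and sub-Gaussianity, $\bar g\le\|g\|_{L^2(P)}\le(C/\sqrt m)^m$. Therefore $\mathrm{KL}(Q,P)\le\int(q-p)^2/p\le\mathbb E_Pg^2\le(C/m)^m$.

*The CVaR gap.* Let $v=v(Q)$. Evaluate (1) for $P$ at $v$, and use $q-p=q(g-\bar g)/(1+g)\ge q(g/2-\bar g)$. This gives
$$c(Q)-c(P)\ge\frac1{2\delta}\int_v^{v+1}(u-v)\,g(u)\,q(u)\,du-\bar g\,\big(c(Q)-v\big).$$
On $[v,v+1]$ we have $|u-z|\le C$. There $F\le C$, and (11) gives $g\ge e^{-Cm/z}J_m(h)/C$. The stated bound follows from Lemma 5 and $c(Q)-v\le C$.

*The bound on $J_m$.* Comparing linear coefficients in the two formulas for $\Lambda$ gives $\sum_l\zeta_l^{-2}=1/(4(m+1))$. If $h\le m/2$, then $1-h^2/\zeta_l^2\ge e^{-2h^2/\zeta_l^2}$ for every $l$, so $\Lambda(h^2)\ge e^{-m}$. The last claim follows because $m!\le m^m$. ∎

## E Proof of Theorem 5

The class is weakly compact and satisfies (4) with $B=\max\{1,\beta_1\}$. Lemmas 1–3 and the reduction (9) therefore apply to it. Here $z^2=2a\log N$.

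*Part 1.* Fix $\rho\in(0,1)$ and an even $m_0\ge2$ with $\beta_{m_0}\le\rho$. For $N^{-1/2}\le\epsilon\le\rho^{m_0}$, let $m$ be the largest even integer with $\rho^m\ge\epsilon$. Then
$$m_0\le m\le\eta\log N,\qquad\text{where }\eta=\frac1{2\log(1/\rho)}.$$
Lemma 3 gives
$$\omega(\epsilon)\le\epsilon\,\rho^{-2}e^{Cz}C^me^{z\sqrt m}\le\epsilon\,N^{C\eta+\sqrt{2a\eta}+o(1)}.$$
For $\epsilon>\rho^{m_0}$, the same bound follows from $\omega\le Cz$. Apply Lemma 2 and then let $\rho\downarrow0$, so that $\eta\to0$.

*Part 2.* Let $\beta=\lim_j\beta_j>0$ and $y=\beta\sqrt{\log N}$. Take
$$P=\mathcal N(0,1),\qquad Q=(1-N^{-2})\,\mathcal N(0,1)+N^{-2}\,\mathcal N(y,1).$$
With $r=(\log N)/j$, the signal of $Q$ satisfies $\|Y\|_j=\beta\sqrt j\,\sqrt r\,e^{-2r}\le\beta_j\sqrt j$. Both laws thus belong to the class. By convexity, $\mathrm{KL}(Q,P)\le y^2/(2N^2)\le1/(8N)$ for large $N$.

For $a>2$ we have $c(Q)\ge v(Q)\ge y+\bar\Phi^{-1}(N^{2-a})$ and $c(P)\le z$. Hence
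$$c(Q)-c(P)\ge\big(\beta+\sqrt{2a-4}-\sqrt{2a}\big)\sqrt{\log N}-o(1).$$
The coefficient is positive for all sufficiently large $a$, and (9) completes the proof. ∎
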